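# Equivalence of pooling formulations by elimination of pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pooling problem with linear blending can be modelled by tracking the qualities of the material, its origins, or its destinations. A theorem of Boland, Kalinowski and Rigterink states that these three formulations have the same feasible flows, even in networks with directed cycles, and that solutions can be converted in polynomial time. In this paper, we give a short proof of this theorem. Bypassing one pool, by the classical step of Kron reduction, preserves feasibility in all three formulations, and when no pool is left they coincide. The proof needs no invertibility statement, and it covers flows containing circulations that no input feeds. It also yields the conversion algorithm, which is polynomial for rational data.

**Keywords** Pooling problem · Multi-commodity flow · Equivalent formulations · Kron reduction · Blending

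## 1 Introduction

In the pooling problem, raw materials are mixed in a network so that the final products meet quality specifications at minimum cost. The choice of formulation matters greatly to a solver, so one needs to know that the competing formulations describe the same problem. Boland, Kalinowski and Rigterink [6, Theorem 5] state this for the P-formulation and for the multi-commodity flow formulations based on inputs and on outputs, with no acyclicity assumption. We call formulations *equivalent* if they have the same feasible flows, and hence the same objective values.

This paper does three things: (1) we derive the theorem from one elementary lemma, which removes a single pool; (2) we obtain the polynomial-time conversion, for rational data, by putting the pools back; and (3) we deduce the equivalence of all nine formulations in [6]. The equivalence proof is self-contained. To bound the bit size of the numbers in the algorithm, we use the standard bound for Gaussian elimination.

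## 2 Literature review

### Formulations and their equivalence

The P-formulation is due to Haverly [12]. Input fractions were introduced by Ben-Tal et al. [4] and extended to networks with pool-to-pool arcs by Alfaki and Haugland [2]. Output fractions appear in [3] for networks without such arcs, and in [6] in general. As reported in [6], Gupte [11, Proposition 1.1] proved the equivalence of the P-formulation and the input formulation for acyclic networks.

The only proof of the full theorem that we know is the one in [6]. It builds two arc-indexed matrices and argues by a maximum principle that they are invertible (Lemma 1 there). It then translates the three formulations into linear systems (Lemmas 2–4), and compares input and output commodities through a family of product flows (Lemma 6). Our proof uses none of these steps. The invertibility assertion in fact fails for some flows, as we show in Remark 4. All statements about [6] refer to the preprint of June 11, 2015; we have not compared the journal version.

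Closely related linear systems arise in electricity tracing [5]. Achayuthakan et al. [1] treat them for networks with cycles, using matrix inverses and power series.

### Node elimination

The operation that we use is not new. It is known as *Kron reduction* in circuit theory [7] and as *state reduction* for Markov chains [10, 15]. Sugiyama and Sato [16] study it for directed graphs under a reachability assumption. Our update (11) is essentially their equation (3.3), and their Theorem 3.12 shows that it preserves the balance of inflow and outflow. Our contribution is to apply this step to the three pooling formulations simultaneously, in a form that allows a zero pivot.

## 3 Problem definition

Let $G=(V,A)$ be a directed graph. Its nodes are partitioned into inputs $I\neq\emptyset$, pools $L$ and outputs $J\neq\emptyset$, and $A\subseteq(I\cup L)\times(L\cup J)$. Directed cycles and input-to-output arcs are allowed.

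A *flow* is a nonnegative matrix $y=(y_{vw})$, with rows $v\in I\cup L$ and columns $w\in L\cup J$, such that

$$\sum_{v\in I\cup L}y_{v\ell}=\sum_{w\in L\cup J}y_{\ell w},\qquad \ell\in L.\tag{1}$$

The *throughput* $y_v$ of a node is its row sum or its column sum; for a pool these agree. Diagonal entries $y_{\ell\ell}>0$ are permitted. Let $X$ be the set of flows that vanish outside $A$ and respect the arc capacities $y_a\le u_a$ and the node capacities $y_v\le C_v$. Every formulation below minimizes $\sum_{a\in A}c_ay_a$ over those $y\in X$ for which its constraints can be satisfied.

Let $K$ be the set of qualities, and let $\lambda_i\in\mathbb R^K$ be the quality vector of input $i$. The specifications at output $j$ define the box

$$B_j=\{b\in\mathbb R^K:\ \mu^{\min}_{jk}y_j\le b_k\le\mu^{\max}_{jk}y_j\ \text{ for all }k\in K\},$$

where an inequality with an infinite bound is omitted. This box depends on the flow only through $y_j$.

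Each formulation attaches vectors, which we call *labels*, to the nodes. For labels $f=(f_v)_{v\in I\cup L}$ and $g=(g_w)_{w\in L\cup J}$ we put

$$\operatorname{in}_w(y,f)=\sum_{v\in I\cup L}y_{vw}f_v,\qquad \operatorname{out}_v(y,g)=\sum_{w\in L\cup J}y_{vw}g_w.$$

Finally, $\Delta_S$ is the simplex of probability vectors indexed by $S$, and $e_s$ is a unit vector.

## 4 Formulations

We recall the formulations in Section 4.1 and prove their equivalence in Section 4.2.

### 4.1 Known formulations

#### 4.1.1 P-formulation

The label $p_v$ lists the qualities of the material leaving $v$:

$$
\begin{aligned}
\text{[P]}\qquad & p_v\in\mathbb R^K,\quad p_i=\lambda_i, && v\in I\cup L,\ i\in I, &&(2)\\
& \operatorname{in}_v(y,p)=y_vp_v, && v\in L, &&(3)\\
& \operatorname{in}_j(y,p)\in B_j, && j\in J. &&(4)
\end{aligned}
$$

#### 4.1.2 Input commodities

The label $q^I_v=(q^I_{iv})_{i\in I}$ lists the shares of this material that originate at the inputs:

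$$
\begin{aligned}
\text{[MCF-I-Q]}\qquad & q^I_v\in\Delta_I,\quad q^I_i=e_i, && v\in I\cup L,\ i\in I, &&(5)\\
& \operatorname{in}_v(y,q^I)=y_vq^I_v, && v\in L, &&(6)\\
& \textstyle\sum_{i\in I}\operatorname{in}_j(y,q^I)_i\,\lambda_i\in B_j, && j\in J. &&(7)
\end{aligned}
$$

#### 4.1.3 Output commodities

The label $q^J_w=(q^J_{jw})_{j\in J}$ lists the shares of the material entering $w$ that are bound for the outputs:

$$
\begin{aligned}
\text{[MCF-J-Q]}\qquad & q^J_w\in\Delta_J,\quad q^J_j=e_j, && w\in L\cup J,\ j\in J, &&(8)\\
& \operatorname{out}_v(y,q^J)=y_vq^J_v, && v\in L, &&(9)\\
& \textstyle\sum_{i\in I}\operatorname{out}_i(y,q^J)_j\,\lambda_i\in B_j, && j\in J. &&(10)
\end{aligned}
$$

These are the systems (5)–(8), (9)–(13) and (16)–(20) of [6], including the unit labels prescribed in the text there. We have substituted out the product variables, which for an arc $a=(v,w)$ are

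$$z_{ak}=p_{vk}y_a,\qquad x^I_{ia}=q^I_{iv}y_a,\qquad x^J_{ja}=q^J_{jw}y_a.$$

We refer to (3), (6) and (9) as the *blending equations*. A flow is *P-feasible*, *MCF-I-feasible* or *MCF-J-feasible* if the respective system has a solution. These notions make sense for every flow, whether or not it belongs to $X$.

#### 4.1.4 Extended formulations

The following six formulations of [6] are needed only in Corollary 3.

- MCF-I-PQ adds to MCF-I-Q the constraints $\sum_i x^I_{ia}=y_a$ for all arcs $a$, and $\sum_w x^I_{i,(v,w)}\le C_vq^I_{iv}$ for all pools $v$ and inputs $i$. MCF-J-PQ adds to MCF-J-Q the same constraints with $J,j$ in place of $I,i$.
- MCF-(I+J)-Q imposes both Q-formulations on one flow, and MCF-(I+J)-PQ imposes both PQ-formulations.
- MCF-(I×J)-Q extends MCF-(I+J)-Q by the variables $q^{IJ}_{ija}=q^I_{iv}q^J_{jw}$ and $x^{IJ}_{ija}=q^{IJ}_{ija}y_a$ for $a=(v,w)$. It requires $(q^{IJ}_{ija})_{i,j}\in\Delta_{I\times J}$ on each arc, conservation of each commodity $(i,j)$ at each pool, and $\sum_{i,v}x^{IJ}_{ij,(v,j)}\lambda_i\in B_j$ at each output.
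- MCF-(I×J)-PQ combines MCF-(I×J)-Q with MCF-(I+J)-PQ, and adds $\sum_{i,j}x^{IJ}_{ija}=y_a$ and $x^{IJ}_{ija}\le u_aq^{IJ}_{ija}$.

### 4.2 Equivalence of formulations

The idea is to bypass a pool: whatever a node sends into it goes directly to the pool's successors, in the proportions in which the pool supplies them. None of the three formulations is affected by this change.

**Lemma 1.** *For every flow $y$ and every pool $\ell$ there is a flow $y'$ on $V\setminus\{\ell\}$ such that, in each of P, MCF-I-Q and MCF-J-Q, the flow $y$ is feasible if and only if $y'$ is.*

*Proof.* Throughout the proof, $v$ ranges over $(I\cup L)\setminus\{\ell\}$ and $w$ over $(L\cup J)\setminus\{\ell\}$. Let $d=y_\ell-y_{\ell\ell}=\sum_v y_{v\ell}=\sum_w y_{\ell w}$. Choose probability vectors $\alpha$ and $\beta$ with $y_{v\ell}=d\alpha_v$ and $y_{\ell w}=d\beta_w$; if $d=0$, take any unit vectors. Define

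$$y'_{vw}=y_{vw}+d\alpha_v\beta_w.\tag{11}$$

Row $v$ loses the entry $d\alpha_v$ and gains $\sum_w d\alpha_v\beta_w=d\alpha_v$, and similarly for the columns. So $y'$ is a flow, and every remaining node keeps its throughput.

Write $f$ for $p$ or $q^I$, and $g$ for $q^J$. After cancelling the terms with $y_{\ell\ell}$, the blending equations at $\ell$ read

$$d f_\ell=d\sum_v\alpha_vf_v,\qquad\text{respectively}\qquad d g_\ell=d\sum_w\beta_wg_w.\tag{12}$$

They imply, respectively,

$$
\begin{aligned}
\operatorname{in}_w(y,f)&=\sum_v y_{vw}f_v+\beta_w\,d f_\ell=\operatorname{in}_w(y',f),\\
\operatorname{out}_v(y,g)&=\sum_w y_{vw}g_w+\alpha_v\,d g_\ell=\operatorname{out}_v(y',g).
\end{aligned}\tag{13}
$$

The constraints at nodes other than $\ell$ involve the flow and the label of $\ell$ only through the throughputs and the sums (13). Hence, given (12), they hold for $y$ if and only if they hold for $y'$.

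Deleting the label of $\ell$ therefore turns a solution for $y$ into a solution for $y'$. Conversely, extend a solution for $y'$ by

$$f_\ell=\sum_v\alpha_vf_v,\qquad\text{respectively}\qquad g_\ell=\sum_w\beta_wg_w.\tag{14}$$

This label satisfies (12). Being a convex combination, it lies in the simplex whenever the other labels do. So we obtain a solution for $y$. □

**Theorem 2** (Theorem 5 of [6]). *For every $y\in X$,*

$$y\text{ is P-feasible}\iff y\text{ is MCF-I-feasible}\iff y\text{ is MCF-J-feasible}.$$

*Given a feasible solution of one formulation, solutions of the other two with the same flow can be computed with $O(|V|^2(|V|+|K|))$ arithmetic operations, and in polynomial time for rational data.*

*Proof.* Remove all pools by Lemma 1, and let $t=(t_{ij})_{i\in I,j\in J}$ be the resulting flow. Now every label is prescribed and there are no blending equations. Each of (4), (7) and (10) becomes

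$$\sum_{i\in I}t_{ij}\lambda_i\in B_j,\qquad j\in J.$$

This proves the equivalence.

To compute the solutions, restore the pools in reverse order, label them by (14), and form the products $z$, $x^I$, $x^J$. Removing and restoring one pool costs $O(|V|(|V|+|K|))$ operations, which gives the stated count.

For the bit size, subtract from each diagonal entry $y_{vv}$, $v\in L$, the throughput $y_v$. On the resulting matrix, (11) is a step of Gaussian elimination with pivot $-d$, or the deletion of a zero row and column if $d=0$. In Gaussian elimination every remaining entry is a quotient of two minors of the initial matrix, and so has polynomial size ([8]; [14, Section 3.3]). Thus all the $\alpha_v$ and $\beta_w$ have polynomial size. The equations (14) form triangular systems with unit diagonal and these coefficients, so the labels have polynomial size by Cramer's rule. □

The extended formulations now follow by substitution.

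**Corollary 3** (Corollary 7 of [6]). *All nine formulations in Section 4.1 have the same feasible flows.*

*Proof.* Each formulation contains one of the three systems in Theorem 2. It therefore suffices to show that, for $y\in X$, solutions $q^I$ and $q^J$ of (5)–(10) satisfy all the constraints in Section 4.1.4.

The simplex constraints, and the equations saying that the commodities add up to $y_a$, hold because $q^I_v$ and $q^J_w$ are probability vectors. Commodities $i$ and $j$ leave a pool $v$ in the amounts $y_vq^I_{iv}$ and $y_vq^J_{jv}$, the latter by (9). So the added capacity constraints follow from $y_v\le C_v$ and $y_a\le u_a$.

Commodity $(i,j)$ enters a pool $v$ in the amount $q^J_{jv}\operatorname{in}_v(y,q^I)_i$ and leaves it in the amount $q^I_{iv}\operatorname{out}_v(y,q^J)_j$. By (6) and (9), both equal $y_vq^I_{iv}q^J_{jv}$; this calculation is taken from [6]. Finally, $x^{IJ}_{ija}=x^I_{ia}$ on arcs entering $j$, so the added quality constraint is (7). □

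**Remark 4.** The labels need not be unique, even at pools with positive throughput. Take $I=\{1\}$, $L=\{2,3\}$, $J=\{4\}$ and $A=\{(1,2),(2,3),(3,2),(3,4)\}$, with unit capacities. Let $y_{23}=y_{32}=1$ and $y_{12}=y_{34}=0$. Then $y\in X$, and every choice of $p_2=p_3$ satisfies (3). With the arcs ordered $(2,3),(3,2),(3,4)$, the matrix asserted to be invertible in [6, Lemma 1] is

$$F(y)=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&1\end{pmatrix},$$

which is singular. The argument in [6] thus needs a supplement for such circulations. In our proof, removing pool 2 leaves a loop at pool 3, which is then removed with $d=0$.

Steps with $d=0$ are the only source of non-uniqueness, since for $d>0$ equation (12) determines the label of $\ell$ from the others.

## 5 Conclusion

We proved that the quality, input-commodity and output-commodity formulations of the pooling problem with linear blending have the same feasible flows, whether or not the network has cycles. One operation, the removal of a pool, reduces all three to the same pool-free condition. Reversing it constructs the qualities and fractions as convex combinations, so nonnegativity and normalization of the fractions need no separate argument. The result concerns the exact nonlinear formulations only. Their linear relaxations differ in strength; see [6] and, for further relaxations, [9, 13].
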